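# A Short Proof of Global Convergence for a Descent Dai-Liao Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the truncated descent Dai-Liao method of Livieris and Pintelas, with the Wolfe line search, either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The objective function is assumed to be continuously differentiable with a bounded initial level set. Its gradient need not be Lipschitz continuous. The vector parameter of the modified secant equation may be the usual one, $u_k=s_k$, or any other that satisfies a growth condition weaker than the bound used in the original analysis. An example shows that some such condition is necessary. The customary estimates over blocks of iterations are replaced by a one-step contraction of a weighted length of the search direction.

## 1. Introduction

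Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. The problem of interest is

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

A conjugate gradient method for (1) takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots, \tag{2}$$

with stepsizes $\alpha_k>0$. In the classical form, $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. Here and below $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. Dai and Liao [1] introduced the parameter

$$\beta_{k+1}^{\rm DL+}=\max\left\{\frac{g_{k+1}^Ty_k}{d_k^Ty_k},0\right\}-t\,\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad t\ge0. \tag{3}$$

Babaie-Kafaki et al. [2] replaced $y_k$ in (3) by a vector coming from a modified secant equation. Livieris and Pintelas [3] combined the resulting parameter with the descent direction of Zhang et al. [4]. Their main result [3, Theorem 2] is the global convergence of this method, called MDL⁺-CG, for general functions under the Wolfe line search.

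The proofs known to us for results of this kind fall into two groups. Both suppose that the gradients stay away from zero, and both use the Zoutendijk condition to show that the normalized directions have square-summable increments.

The first group follows Gilbert and Nocedal [5]. A second lemma produces blocks of iterations in which more than half of the steps are long. Such steps are almost parallel, so they would carry the iterates out of the level set. This is the route of [1] and of [3], where the last two stages are left to [1, 5]. It remains in use in recent work, for example [6, 7].

The second group follows Hager and Zhang [8], whose argument is the shortest earlier one that we know. They bound the total length of the steps in a block of suitable size. The arithmetic-geometric mean inequality then controls products of the update parameters over blocks, and an unrolled recurrence bounds the directions.

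In this work, we prove the theorem of [3] by examining a single iteration. The tool is the weighted length

$$\Phi(x,d)=\|d\|\exp\left(-C\,\frac{x^Td}{\|d\|}\right). \tag{4}$$

A step of length $\ell$ along $d$ multiplies $\Phi$ by exactly $e^{-C\ell}$, which cancels the growth that the update parameter can produce after that step. Hence $\Phi$ is at least halved at each iteration, up to a bounded error. We need no Zoutendijk condition, no lemma on the change of direction, and no blocks. The Lipschitz assumption of [3] also becomes unnecessary: a continuous gradient and a bounded level set suffice, with the vector parameter as specified in Theorem 1.

Several ingredients are borrowed. The geometric reason for convergence, that long directions cannot turn quickly while the iterates cannot travel far, is due to Gilbert and Nocedal [5]. The plan of bounding the directions, and estimate (16) up to its constant, appear in [8]. The splitting (17) is that of [1, 3], and Lemma 1 adapts an estimate of [2]. The final use of uniform continuity goes back to Wolfe [9]. Li et al. [10] use the same kind of argument for a different method, whose parameter is capped so as to enforce an angle condition. Our contribution is Lemma 2, with its proof by (4), which we have not seen elsewhere.

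Section 2 recalls the method and Section 3 contains the proof. Section 4 shows that the vector parameter cannot be arbitrary, and Section 5 concludes.

## 2. Algorithm

The modified secant equation of [2] uses, in place of $y_k$, the vector

$$z_k=y_k+\rho_k\frac{\max\{\theta_k,0\}}{s_k^Tu_k}\,u_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{5}$$

Here $\rho_k=1$ if $\|s_k\|\le1$ and $\rho_k=0$ otherwise, and $u_k$ is a vector parameter with $s_k^Tu_k>0$. The choice made in [2] and implemented in [3] is $u_k=s_k$. (In [3], $z_k$ is written $\tilde y_k^*$.) For a fixed $t\ge0$, let

$$\beta_{k+1}=b_k-t\,\frac{g_{k+1}^Ts_k}{d_k^Tz_k},\qquad b_k=\max\left\{\frac{g_{k+1}^Tz_k}{d_k^Tz_k},0\right\}. \tag{6}$$

The search directions are $d_0=-g_0$ and

$$d_{k+1}=-\left(1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\right)g_{k+1}+\beta_{k+1}d_k. \tag{7}$$

The square in the denominator is missing from formula (17) of [3], but it is present in the analysis there and is required for the identity

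$$g_k^Td_k=-\|g_k\|^2, \tag{8}$$

which follows on multiplying (7) by $g_{k+1}^T$. The stepsize obeys the Wolfe conditions

$$f_{k+1}-f_k\le\sigma_1\alpha_kg_k^Td_k, \tag{9}$$

$$g_{k+1}^Td_k\ge\sigma_2\,g_k^Td_k, \tag{10}$$

where $0<\sigma_1<\sigma_2<1$.

**Algorithm 1 (MDL⁺-CG).**

1. Given $x_0$, put $k=0$.
2. Stop if $g_k=0$.
3. Form $d_k$, using $d_0=-g_0$ or (5)–(7).
4. Find $\alpha_k>0$ satisfying (9) and (10), and define $x_{k+1}$ by (2).
5. Increase $k$ by one and return to Step 2.

Since $d_k^Tu_k=s_k^Tu_k/\alpha_k>0$, relations (5), (8) and (10) give

$$d_k^Tz_k\ \ge\ d_k^Ty_k\ \ge\ (1-\sigma_2)\|g_k\|^2. \tag{11}$$

In particular, the denominators in (6) are positive.

## 3. Convergence Analysis

Besides continuous differentiability, we require only the following of $f$.

**Assumption 1.** The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ lies in a closed ball $\mathcal B=\{x:\|x\|\le B\}$.

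By (8) and (9), the values $f_k$ decrease, so all iterates lie in $\mathcal B$. On this compact set $f$ is bounded below, $g$ is uniformly continuous, and $\|g\|\le M$ for some $M>0$.

The analysis in [3] relies on the bound $\|z_k\|\le4L\|s_k\|$, where $L$ is a Lipschitz constant of $g$. We use the following weaker growth condition:

$$\text{for each }\varepsilon>0\text{ there is }K\ge0\text{ such that }\ \|z_k\|\le\varepsilon+K\|s_k\|\ \text{ for all }k. \tag{12}$$

For the usual vector parameter it holds automatically.

**Lemma 1.** *Under Assumption 1, if $u_k=s_k$ for all $k$, then (12) holds.*

*Proof.* Let $\omega_k$ be the maximum of $\|g(x)-g(x')\|$ over $x,x'$ in the segment $[x_k,x_{k+1}]\subset\mathcal B$. By the mean value theorem, $f_{k+1}-f_k=g(\xi)^Ts_k$ for some $\xi$ in this segment. Hence

$$\theta_k=3(g_k-g(\xi))^Ts_k+3(g_{k+1}-g(\xi))^Ts_k\le6\,\omega_k\|s_k\|,$$

and (5) gives $\|z_k\|\le7\omega_k$. By uniform continuity, there is $\delta>0$ such that $7\omega_k\le\varepsilon$ whenever $\|s_k\|\le\delta$. Since always $\omega_k\le2M$, we may take $K=14M/\delta$. $\square$

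The next lemma is the heart of the proof. It concerns sequences of vectors and does not involve $f$.

**Lemma 2.** *Let $x_k,d_k,v_k\in\mathbb R^n$ and $\alpha_k,b_k\ge0$ satisfy*

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_{k+1}=b_kd_k+v_k.$$

*Suppose that there are constants $B,V,C\ge0$ such that, for all $k$,*

$$\|x_k\|\le B,\qquad\|v_k\|\le V,\qquad b_k\le\tfrac12\,(1+C\|s_k\|). \tag{13}$$

*Then the sequence $\{d_k\}$ is bounded.*

*Proof.* Define $\Phi$ by (4), with $\Phi(x,0)=0$. For $\|x\|\le B$, $d\ne0$ and $w=d/\|d\|$, the gradient

$$\nabla_d\Phi(x,d)=e^{-Cx^Tw}\left(w-C(I-ww^T)x\right)$$

has norm at most $\Lambda=e^{CB}(1+CB)$. As $\Phi(x,\cdot)$ is also continuous at $0$, it is Lipschitz continuous on $\mathbb R^n$ with constant $\Lambda$.

Because $b_k\ge0$ and $s_k^Td_k=\|s_k\|\|d_k\|$, definition (4) gives

$$\Phi(x_{k+1},b_kd_k)=b_k\,e^{-C\|s_k\|}\,\Phi(x_k,d_k). \tag{14}$$

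By (13) and the inequality $1+r\le e^r$, we have $b_ke^{-C\|s_k\|}\le\frac12$. Therefore

$$\Phi(x_{k+1},d_{k+1})\le\Phi(x_{k+1},b_kd_k)+\Lambda V\le\tfrac12\,\Phi(x_k,d_k)+\Lambda V. \tag{15}$$

By induction, $\Phi(x_k,d_k)\le\max\{\Phi(x_0,d_0),2\Lambda V\}$. The claim follows, since $\|d_k\|\le e^{CB}\Phi(x_k,d_k)$. $\square$

We can now prove the convergence theorem. It contains Theorem 2 of [3], both for $u_k=s_k$ and for every other vector parameter that obeys the bound on $z_k$ used there.

**Theorem 1.** *Let $f$ be continuously differentiable and satisfy Assumption 1. Let $\{x_k\}$ be generated by Algorithm MDL⁺-CG, with $t\ge0$ and the Wolfe conditions (9) and (10). Suppose that $u_k=s_k$ for all $k$ or, more generally, that (12) holds. Then either $g_k=0$ for some $k$, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* By Lemma 1, condition (12) holds in either case. If the conclusion fails, there is $\mu>0$ with $\|g_k\|\ge\mu$ for all $k$. We check the hypotheses of Lemma 2.

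By (8), $g_{k+1}^Td_k=d_k^Ty_k-\|g_k\|^2$. By (11), this is a difference of two numbers in the interval $[0,\,d_k^Tz_k/(1-\sigma_2)]$. Thus

$$\tau_k:=\frac{g_{k+1}^Td_k}{d_k^Tz_k}\quad\text{satisfies}\quad|\tau_k|\le\frac1{1-\sigma_2}. \tag{16}$$

Using (6) and $(g_{k+1}^Ts_k)d_k=(g_{k+1}^Td_k)s_k$, we rewrite (7) as

$$d_{k+1}=b_kd_k+v_k,\qquad v_k=-g_{k+1}-\tau_k\left(\frac{\beta_{k+1}\,d_k^Tz_k}{\|g_{k+1}\|^2}\,g_{k+1}+ts_k\right). \tag{17}$$

From (6), $|\beta_{k+1}|\,d_k^Tz_k\le\|g_{k+1}\|(\|z_k\|+t\|s_k\|)$, and so

$$\|v_k\|\le M+\frac{\|z_k\|+2t\|s_k\|}{1-\sigma_2}.$$

The right-hand side is bounded, by (12) and $\|s_k\|\le2B$. Next, apply (12) with $\varepsilon=(1-\sigma_2)\mu^2/(2M)$. Together with (6) and (11), this gives

$$0\le b_k\le\frac{M\|z_k\|}{(1-\sigma_2)\mu^2}=\frac{\|z_k\|}{2\varepsilon}\le\frac12\left(1+\frac K\varepsilon\|s_k\|\right).$$

Lemma 2 now shows that $\{d_k\}$ is bounded.

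Finally, (8) and (9) give $\sigma_1\mu^2\alpha_k\le f_k-f_{k+1}\to0$. Hence $s_k=\alpha_kd_k\to0$, and $y_k\to0$ by uniform continuity. It follows that $d_k^Ty_k\to0$, whereas $d_k^Ty_k\ge(1-\sigma_2)\mu^2$ by (11). This contradiction proves the theorem. $\square$

**Remark 1.** The conclusion also holds for two further kinds of vector parameter.

(i) If $s_k^Tu_k\ge\kappa\|s_k\|\|u_k\|$ for a constant $\kappa>0$, the proof of Lemma 1 applies with $1+6/\kappa$ in place of $7$.

(ii) If $u_k=y_k$, then $z_k=\lambda_ky_k$ with $\lambda_k\ge1$. So (6) is unchanged when $z_k$ is replaced by $y_k$ and $t$ by $t/\lambda_k\in[0,t]$. The vectors $y_k$ satisfy (12), because $\|y_k\|\le\omega_k$, and the bound on $v_k$ remains valid when $t$ is replaced by any number in $[0,t]$.

**Remark 2.** Lemma 2 also applies in the original setting of Gilbert and Nocedal [5], where $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$ with $\beta_{k+1}\ge0$ and the iterates are bounded. When the gradients stay away from zero, their Property (∗) provides $b>1$ and $\lambda>0$ such that $\beta_{k+1}\le b$ always, and $\beta_{k+1}\le1/(2b)$ if $\|s_k\|\le\lambda$. Then $\beta_{k+1}\le\frac12+(b/\lambda)\|s_k\|$, and Lemma 2 with $v_k=-g_{k+1}$ bounds the directions.

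## 4. An Example

In [3] the vector parameter is introduced subject only to $s_k^Tu_k>0$, and a restriction on it enters implicitly through the bound $\|z_k\|\le4L\|s_k\|$. Without any restriction the convergence statement is false, even for a smooth function. This section is not used in the proof of Theorem 1.

**Proposition 1.** *Let $\sigma_1\le\frac12$, $t\ge0$, $A=\operatorname{diag}(1,2)$, $f(x)=\log(1+x^TAx)$ and $x_0=(\frac12,\frac12)^T$. There are vectors $u_k$ with $s_k^Tu_k>0$, and Wolfe stepsizes, for which Algorithm MDL⁺-CG gives $\|g_k\|\ge\frac16$ for all $k$.*

*Proof.* Put $q_k=x_k^TAx_k$, so that $g_k=2Ax_k/(1+q_k)$ and $q_0=\frac34$. We use exact line searches. Then $g_{k+1}^Td_k=0$, so (10) holds, and

$$\ell_k:=q_k-q_{k+1}=s_k^TAs_k=\frac{(x_k^TAd_k)^2}{d_k^TAd_k}>0. \tag{18}$$

In particular, $\|s_k\|^2\le\ell_k\le q_0<1$, so $\rho_k=1$. Moreover,

$$f_k-f_{k+1}=\log\frac{1+q_k}{1+q_{k+1}}>\frac{\ell_k}{1+q_k}=-\tfrac12\,g_k^Ts_k,$$

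which gives both (9) and $\theta_k>0$. The first step yields $q_1=\frac1{18}$.

Suppose that $q_{k+1}>0$, and take $u_k=s_k+c\,g_{k+1}$, so that $s_k^Tu_k=\|s_k\|^2>0$. The number $d_k^Tz_k$ does not depend on $c$, while

$$g_{k+1}^Tz_k=g_{k+1}^Ty_k+c\,\theta_k\frac{\|g_{k+1}\|^2}{\|s_k\|^2}.$$

As $c\to\infty$, therefore, $\beta_{k+1}\to\infty$ and $\|d_{k+1}\|=\|-g_{k+1}+\beta_{k+1}d_k\|\to\infty$. By (8), $x_{k+1}^TAd_{k+1}$ does not depend on $c$, so $\ell_{k+1}\to0$ by (18).

At each iteration, choose $c$ so large that $\ell_{k+1}\le2^{-k-2}q_1$. By induction, $q_k\ge q_1/2=\frac1{36}$ for all $k$. Since $q_k<1$, we conclude that $\|g_k\|^2\ge\|Ax_k\|^2\ge q_k\ge\frac1{36}$. $\square$

## 5. Conclusions and Future Research

We have reduced the global convergence of Algorithm MDL⁺-CG under the Wolfe conditions to the one-step inequality (15). The result holds for every continuously differentiable function with a bounded initial level set, provided that the vector parameter is $u_k=s_k$ or satisfies (12). The algorithm is unchanged, and numerical results for it can be found in [3].

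As in [3], the conclusion concerns the lower limit of $\|g_k\|$. The bound on the directions given by Lemma 2 is exponential in $CB$, so it does not lead directly to a useful iteration count. It would be interesting to know which additional assumptions on $f$ allow a polynomial bound.
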